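# A Short Convergence Proof for Frank–Wolfe Computation of Wardrop Equilibria in Combinatorial Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of congestion games with exponentially many strategies can be computed by repeatedly finding cheapest strategies. Nakamura, Sakaue, and Yasuda (2020) showed that a fully corrective Frank–Wolfe algorithm of this kind returns an ϵ-approximate Wardrop equilibrium in $O(\mathrm{poly}(n)/\epsilon)$ iterations, where $n$ is the number of resources. Their bound becomes $O(\mathrm{poly}(n)\log\epsilon^{-1})$ if the objective is strongly convex and the pyramidal width is at least inverse polynomial. The two bounds rest on two separate convergence theories. We give a short, self-contained proof of both, for the same algorithm and with explicit constants. The geometric part is one projection onto a cone, and the iteration count is one elementary integral.

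## 1 Introduction

In a combinatorial congestion game, each player selects a feasible subset of $n$ resources, and a resource becomes more expensive as its load grows. The feasible subsets may be, for instance, the routes within a toll budget or the Steiner trees joining a group of terminals. They are usually too numerous to list.

Nakamura, Sakaue, and Yasuda (2020) store these subsets in zero-suppressed binary decision diagrams (ZDDs) and minimize the potential of the game by a fully corrective Frank–Wolfe algorithm. Their main result, Theorem 2, bounds the number of iterations. Its proof imports the following two arguments.

**Convex Case.** An induction first shows that the objective error is $O(1/k)$ after $k$ iterations. The algorithm, however, stops according to the duality gap, which need not be monotone. A second argument therefore finds a small gap within a window of later iterations (Jaggi 2013, Theorems 1 and 2).

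**Strongly Convex Case.** An inequality for the pyramidal width is first proved by descending through faces of decreasing dimension. It yields a geometric rate for the objective error, which is then converted into a rate for the gap (Lacoste-Julien and Jaggi 2015, Theorems 3, 1, and 2).

### 1.1 Our Contribution

We prove the whole theorem without invoking any of these five results. There are two simplifications.

- **One projection.** We project the negative gradient onto the cone of feasible directions. The residual exposes a face to which the original definition of pyramidal width applies directly. This needs no induction and no alternative characterization of the width.
- **One integral.** Until the algorithm stops, the failed stopping test is itself a lower bound on the gap. We combine it with the bounds from convexity and strong convexity, and show that each iteration after the first uses up a fixed amount of a finite integral. Both iteration bounds are values of this integral. We never derive a rate for the objective error, so there is none to convert.

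### 1.2 Related Work

The potential formulation is due to Beckmann, McGuire, and Winsten (1956). The basic algorithm and its one-step descent estimate go back to Frank and Wolfe (1956); Pokutta (2023) gives a modern account. Bounds on the duality gap were proved by Clarkson (2010) and Jaggi (2013). Other analyses divide the run into phases in which the gap, or an estimate of it, is halved (Ñanculef et al. 2014; Braun et al. 2019). Wirth, Peña, and Pokutta (2024) derive sublinear and linear rates from a common error-bound template.

Our Lemma 1 is a known inequality of Lacoste-Julien and Jaggi (2015), and we contribute only a shorter derivation. We also follow them in using the stopping test to compare the away gap with the duality gap. Later proofs of the inequality pass through the *facial distance*. Peña and Rodríguez (2019) use linear programming duality and show that this distance equals the pyramidal width. Braun et al. (2025, Proposition 2.31 of the arXiv version) argue from the facial distance by induction.

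The closest argument to ours is that of Rinaldi and Zeffiro (2023, Lemma 3.1). They use the same projection, together with the Peña–Rodríguez characterization and an auxiliary lemma on maximal step lengths. Applying the definition on the exposed face removes both ingredients. The decomposition into projection and residual is that of Moreau (1962). The bound on the objective error by the projected gradient also appears in Mortagy, Gupta, and Pokutta (2020).

Bounding a running time by the integral of reciprocal progress is a classical device. It occurs in Karp, Upfal, and Wigderson (1988) and in variable drift analysis (Lengler 2017), and it is akin to Kurdyka–Łojasiewicz arguments (Bolte et al. 2017). Here we put the stopping threshold into the integrand, which makes the integral converge at zero error and count the iterations up to termination.

## 2 Background

We recall the game, the algorithm, and the pyramidal width. All norms are Euclidean.

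### 2.1 Problem Settings

There are $r$ populations with positive masses $m_1,\dots,m_r$ summing to one. Let $m=\min_p m_p$. Population $p$ has a nonempty strategy set $\mathcal S^p\subseteq\{0,1\}^n$, where subsets of resources are identified with their indicator vectors. Put
$$\mathcal V=\mathcal S^1\times\cdots\times\mathcal S^r,\qquad P=\mathrm{conv}(\mathcal V).$$
A point $x=(x^1,\dots,x^r)\in P$ induces the load $y(x)=\sum_p m_px^p\in[0,1]^n$. At load $y$, the resource costs are $c(y)=(c_1(y_1),\dots,c_n(y_n))$, and strategy $s$ costs $\langle c(y),s\rangle$. The potential and the objective are
$$\Phi(y)=\sum_{i=1}^n\int_0^{y_i}c_i(\theta)\,d\theta,\qquad F(x)=\Phi(y(x)).$$
The $p$th block of $\nabla F(x)$ is thus $m_p\,c(y(x))$.

**Assumptions on Cost and Potential Functions.** Each $c_i$ is non-decreasing and $L$-Lipschitz on $[0,1]$, with $L>0$. Hence $F$ is convex, and integrating the Lipschitz bound gives
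$$F(u)\le F(x)+\langle\nabla F(x),u-x\rangle+\tfrac L2\|y(u)-y(x)\|^2\qquad(x,u\in P).\tag{1}$$
For the logarithmic bound only, we assume that $F$ is $\mu$-strongly convex on $P$ for some $\mu>0$:
$$F(u)\ge F(x)+\langle\nabla F(x),u-x\rangle+\tfrac\mu2\|u-x\|^2\qquad(x,u\in P).\tag{2}$$

### 2.2 Frank–Wolfe Algorithm

A finite set $\mathcal A$ is an *active set* for a point $x$ if $x$ is a convex combination of all its elements with positive weights. For a population, these weights are the proportions of players using each strategy. The following is the algorithm of Nakamura, Sakaue, and Yasuda (2020), including their specification of the correction step.

> **Algorithm 1** (tolerance $\epsilon>0$). Choose $x_0\in\mathcal V$ and set $\mathcal A_0^p=\{x_0^p\}$. For $k=0,1,\dots$:
>
> 1. Let $y_k=y(x_k)$. For each $p$, find $s_k^p\in\operatorname{argmin}_{s\in\mathcal S^p}\langle c(y_k),s\rangle$ and set $g_k^p=\langle c(y_k),x_k^p-s_k^p\rangle$. Write $s_k=(s_k^1,\dots,s_k^r)$.
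> 2. If $\max_p g_k^p\le\epsilon$, return $x_k$ with its active sets and weights.
> 3. (*Correction.*) Find $x_{k+1}$, with active sets $\mathcal A_{k+1}^p\subseteq\mathcal S^p$ and weights for its blocks, satisfying (3) and (4).

The two conditions are
$$F(x_{k+1})\le\min_{\gamma\in[0,1]}F(x_k+\gamma(s_k-x_k)),\tag{3}$$
$$\langle c(y(x_{k+1})),\,v-x_{k+1}^p\rangle\le\epsilon\qquad\text{for all $p$ and all }v\in\mathcal A_{k+1}^p.\tag{4}$$
Condition (4) bounds the *away gaps*. It also holds for $x_0$, whose active sets are singletons.

A correction always exists. For example, minimize $F$ over $\prod_p\mathrm{conv}(\mathcal A_k^p\cup\{s_k^p\})$, which gives (3). By optimality, the left sides of (4) are nonnegative. For each $p$ they have weighted average zero, so they all vanish.

Step 1 is a shortest-path computation on each ZDD. The iteration bounds do not depend on how Steps 1 and 3 are implemented.

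### 2.3 Pyramidal Width

We use the original definition of Lacoste-Julien and Jaggi (2015, Equations (8) and (9)). For a finite set $V\subset\mathbb R^d$,
$$\mathrm{PWidth}(V)=\inf_{Q,x,\mathcal A,q}\ \max_{s\in V\cap Q,\ v\in\mathcal A}\frac{\langle q,s-v\rangle}{\|q\|}.\tag{5}$$
Here $Q$ ranges over the faces of $\mathrm{conv}(V)$, including $\mathrm{conv}(V)$ itself, and $x$ over $Q$. The set $\mathcal A\subseteq V\cap Q$ is any active set for $x$, and $q$ is any nonzero vector in $\mathrm{cone}(Q-x)$. The pyramidal width of $P$ is that of its vertex set $\mathcal V$.

## 3 Proposed Analysis

Section 3.1 proves the geometric inequality needed for the logarithmic bound. Section 3.2 proves the theorems, and Section 3.3 comments on their assumptions.

### 3.1 Error Bound from One Projection

**Lemma 1.** *Let $V$ be finite with $\mathrm{PWidth}(V)\ge\delta>0$, and let $f$ be differentiable and $\mu$-strongly convex on $\mathrm{conv}(V)$. Let $\mathcal A\subseteq V$ be an active set for $x$, and put $w=\max_{v\in\mathcal A,\,s\in V}\langle\nabla f(x),v-s\rangle$. Then*
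$$f(x)-f(u)\le\frac{w^2}{2\mu\delta^2}\qquad\text{for all }u\in\mathrm{conv}(V).$$

*Proof.* The cone generated by $V-x$ is closed because $V$ is finite. Let $q=\sum_{v\in V}\lambda_v(v-x)$, with $\lambda\ge0$, be its point nearest to $-\nabla f(x)$, and put $b=\nabla f(x)+q$. Since $\lambda$ minimizes $\|b\|^2$ over the nonnegative orthant,
$$\langle b,v-x\rangle\ge0\quad\text{for all }v\in V,\qquad\text{with equality if }\lambda_v>0.\tag{6}$$
Equality also holds for every $v\in\mathcal A$, because an average of these nonnegative numbers with positive weights equals $\langle b,x-x\rangle=0$. Thus
$$Q=\{u\in\mathrm{conv}(V):\langle b,u-x\rangle=0\}$$
is a face containing $x$ and $\mathcal A$, and $q\in\mathrm{cone}(Q-x)$.

If $q\ne0$, definition (5) gives $s\in V\cap Q$ and $v\in\mathcal A$ with
$$\delta\|q\|\le\langle q,s-v\rangle=\langle\nabla f(x),v-s\rangle\le w,$$
where the equality uses $\langle b,s-v\rangle=0$. So $\|q\|^2\le w^2/\delta^2$, which is also true if $q=0$. Finally, strong convexity and (6) give
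$$f(x)-f(u)\le\langle q-b,u-x\rangle-\tfrac\mu2\|u-x\|^2\le\langle q,u-x\rangle-\tfrac\mu2\|u-x\|^2\le\frac{\|q\|^2}{2\mu}.\qquad\square$$

### 3.2 Approximate Wardrop Equilibrium

For completeness, we first give the equilibrium guarantee, using the argument of Nakamura, Sakaue, and Yasuda.

**Theorem 1.** *If Algorithm 1 returns $x_k$, then $\langle c(y_k),v\rangle-\epsilon\le\langle c(y_k),s\rangle+\epsilon$ for every $p$, every $v\in\mathcal A_k^p$, and every $s\in\mathcal S^p$. That is, the output is an ϵ-approximate Wardrop equilibrium.*

*Proof.* The average cost $\langle c(y_k),x_k^p\rangle$ is at least the left side by (4), and at most the right side by the stopping test. $\square$

We now prove the main theorem. Write $\ln_+t=\max\{0,\ln t\}$.

**Theorem 2.** *Algorithm 1 stops at an index*
$$K\le1+\frac{4Ln}{m\epsilon}.$$
*If $F$ is $\mu$-strongly convex on $P$ and $\mathrm{PWidth}(\mathcal V)\ge\delta>0$, then also*
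$$K\le1+\frac{8Ln}{\mu\delta^2m^2}\left(1+\ln_+\frac{\mu\delta^2m}{2\epsilon}\right).$$

As in the original theorem, regard $L$, $\mu$, and $m$ as constants. The first bound is then $O(n/\epsilon)$, and for $\delta=1/\mathrm{poly}(n)$ the second is $O(\mathrm{poly}(n)\log\epsilon^{-1})$.

*Proof.* Put $C=Ln$ and $\eta=m\epsilon$. Let $\kappa=\eta$ for the first claim, and $\kappa=\max\{\eta,\mu\delta^2m^2/2\}$ for the second. Define the objective error and the duality gap by
$$h_k=F(x_k)-\min_PF,\qquad G_k=\sum_pm_pg_k^p=\max_{s\in P}\langle\nabla F(x_k),x_k-s\rangle.$$
Throughout, $k$ denotes an iteration at which the stopping test fails.

*The gap is large.* We claim that
$$G_k^2\ge\max\{\eta^2,\ \kappa h_k,\ h_k^2\}.\tag{7}$$
All $g_k^p$ are nonnegative and one exceeds $\epsilon$, so $G_k\ge\eta$. Convexity gives $G_k\ge h_k$. These two facts prove (7) when $\kappa=\eta$.

For the second claim, apply Lemma 1 to $F$ and $\prod_p\mathcal A_k^p$. This is an active set for $x_k$, as one sees by multiplying the weights of the blocks. By (4), we have $w\le G_k+\epsilon\le2G_k/m$. The lemma gives $G_k^2\ge(\mu\delta^2m^2/2)\,h_k$, which completes (7).

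*A large gap gives progress.* Loads lie in $[0,1]^n$, so (1) and (3) imply
$$0\le h_{k+1}\le h_k-\gamma G_k+\gamma^2C/2\qquad(0\le\gamma\le1).$$
Taking $\gamma=1$ shows both $h_{k+1}\le C/2$ and $G_k\le h_k+C/2$. Hence $G_k\le C$ when $k\ge1$, and we may take $\gamma=G_k/C$:
$$h_k-h_{k+1}\ge\frac{G_k^2}{2C}\qquad(k\ge1).\tag{8}$$

*Counting.* By (7) and (8), each such $k\ge1$ satisfies
$$\int_{h_{k+1}}^{h_k}\frac{dt}{\max\{\eta^2,\kappa t,t^2\}}\ \ge\ \frac{h_k-h_{k+1}}{G_k^2}\ \ge\ \frac1{2C}.$$
These intervals have disjoint interiors. Splitting the half-line at $\eta^2/\kappa$ and $\kappa$ gives
$$\int_0^\infty\frac{dt}{\max\{\eta^2,\kappa t,t^2\}}=\frac1\kappa+\frac2\kappa\ln\frac\kappa\eta+\frac1\kappa.$$
The number $K$ of failed tests, including the one at $k=0$, is therefore finite and satisfies
$$K\le1+\frac{4C}{\kappa}\left(1+\ln\frac\kappa\eta\right).$$
Substituting the two values of $\kappa$ proves both claims. $\square$

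### 3.3 Remarks on the Assumptions

**Population Masses.** The first bound has the same factor $1/m$ as the original proof. In the second bound, the masses can be eliminated altogether. We used $m$ only as a lower bound on the mass of a population that fails the test, and such a population $p$ has at least two strategies. Comparing (1) and (2) at two points of $\mathcal V$ that differ only in block $p$ gives $\mu\le Lm_p^2$. So the second bound remains true with $\sqrt{\mu/L}$ in place of $m$.

**Strong Convexity.** Nakamura, Sakaue, and Yasuda assume (2) on all of $\mathbb R^{rn}$, whereas we need it only on $P$. The difference matters for $r\ge2$, since $F$ is constant along the directions $(m_2e,-m_1e,0,\dots,0)$ with $e\in\mathbb R^n$. In particular, strong convexity of $\Phi$ need not pass to $F$.

If only $\Phi$ is $\mu$-strongly convex, apply Lemma 1 to $\Phi$, the finite set $y(\mathcal V)$, and the active set $y(\prod_p\mathcal A_k^p)$ for $y_k$. The values $w$ and $h_k$ are unchanged. Hence the second bound of Theorem 2 holds as stated, provided that $\mathrm{PWidth}(y(\mathcal V))\ge\delta$.

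**Pyramidal Width.** The lower bound on the width is a hypothesis here, as it is in the original theorem. It holds with $\delta=1/\sqrt d$ for 0/1 polytopes of the form $\{x\in\mathbb R^d:Ax=b,\ x\ge0\}$ (Peña and Wirth 2026, Example 6.7). Nakamura, Sakaue, and Yasuda noted that it would follow in general from a monotonicity conjecture of Lacoste-Julien and Jaggi. Zhao (2026) has since given a counterexample to that conjecture, which our proof does not use.

## 4 Conclusion

We proved both iteration bounds of Nakamura, Sakaue, and Yasuda directly from the definitions. One projection finds the face on which the pyramidal width controls the objective error. One integral then bounds the number of failed stopping tests, with or without strong convexity, for every correction procedure that meets the original specification.
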